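# Inverting Zeroth-Order Momentum Gradient Tracking with Rademacher Perturbations from a Single Link

Claude

*Autonomous unpublished manuscript*

**Abstract**—In zeroth-order momentum gradient tracking (ZO-MGT), each of $N$ agents forms a $d$-dimensional gradient estimate from a private Rademacher vector at every iteration. The tracking message on one link is a single mixture of all these estimates. We ask how much the mixing hides. On every connected graph, under a nondegeneracy condition, the tracking variable of one agent determines every estimate of every agent. The only ambiguity is an exchange between agents with identical network responses, and generic weights remove it. We locate two thresholds for this inversion. In exact arithmetic, it is possible for $d\ge N+O(1)$ and impossible for $d<N$. At finite precision, on polynomially conditioned networks of polynomially large dimension, $N+O(\sqrt{N\log N})$ bits per coordinate suffice and $N-O(\log N)$ bits are necessary. With generic weights and polynomially many bits, inversion takes polynomial time from about $2N$ coordinates. Gaussian perturbations admit no such inversion.

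## I. Introduction

In distributed optimization, $N$ agents on a graph cooperate to solve
$$
\min_{x\in\mathbb R^d}F(x)=\frac1N\sum_{i=1}^Nf_i(x),\tag{1}
$$
where only agent $i$ can evaluate $f_i$. For the case in which gradients are unavailable, Su, Tong and Sun [1] proposed ZO-MGT. Each agent takes one finite difference along a random sign vector, smooths the resulting estimate by momentum, and feeds it to gradient tracking. They present sign vectors as a cheaper substitute for Gaussian or spherical directions, with comparable moment bounds.

This substitution has an effect that moments do not detect. The network produces $Nd$ numbers per iteration, while one tracking variable contains only $d$. One would therefore expect a single link to say little about distant agents. However, a Rademacher estimate consists of only one real number and $d$ signs. This raises the question studied here: *can one agent's tracking variable reveal all estimates in the network, and at what dimension and precision?*

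Existing reconstruction results need either more observations or slowly varying inputs. El Mrini *et al.* [2] recover static inputs of gossip averaging by linear algebra. For gradient descent, they note that new unknowns enter at each step, and they obtain approximate recovery by modeling each gradient as a constant plus noise. Maithripala *et al.* [3] recover the gradient trajectories of a tracking method from the messages of all agents. Wang and Tang [4] study the privacy provided by the randomness of individual zeroth-order updates.

Separating one combination of $n$ unknown sign vectors is a real-valued form of the hidden subset sum problem. Nguyen and Stern [5] first recover the span of the vectors by lattice reduction and then search that span for binary vectors. The usual analysis of the first step requires order $n\log n$ bits even with ideal reduction, and order $n^2$ bits with LLL. Coron and Gini [6] made the second step polynomial-time using order $n^2$ coordinates. Such lattice methods have been applied to gradient inversion [7] and decentralized secure aggregation [8].

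Behr and Munk [9] give a sufficient condition for separating finite-alphabet mixtures. It requires particular sign patterns to occur, which for random signs takes exponentially many coordinates. When the coefficients are known, about $n$ bits is the classical injectivity threshold for subset sums [10]. In ZO-MGT the coefficients are unknown, depend on the signs and on the past, and are overlaid by echoes of earlier iterations.

The contributions are as follows.

1. We prove that the precision threshold is one bit per agent to first order (Theorem 1). Unknown coefficients and echoes thus cost only $o(N)$ extra bits. The main new tool is a rigidity lemma for approximate subset sums.
2. We prove that the dimension threshold is $N+O(1)$ for every connected graph and every admissible mixing matrix (Theorem 2).
3. We give a polynomial-time decoder that uses about $2N$ coordinates and identifies the owner of every estimate (Theorem 3). The memory of gradient tracking lets it avoid the search for binary vectors altogether.

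Section II states the problem and the decoding algorithm. Section III contains the analysis. Section IV evaluates the bounds on specific networks, and Section V concludes.

## II. Problem and Algorithm

### A. Notation

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $J=\frac1N\mathbf 1\mathbf 1^\top$. Bold capitals stack the agents' vectors as rows. A *sign vector* has entries $\pm1$, and a *signed permutation* reorders coordinates and changes their signs. Logarithms are to base 2. The letter $C$ denotes a sufficiently large absolute constant.

### B. Problem Formulation

ZO-MGT [1] has step size $\eta$, smoothing radius $\mu$ and momentum factor $\beta\in[0,1)$. It starts from a fixed $\mathbf X_0$ with $\mathbf Y_0=\mathbf M_0=\mathbf G_0$, and iterates
$$
\begin{aligned}
\mathbf X_k&=W\mathbf X_{k-1}-\eta\mathbf Y_{k-1},\\
\mathbf M_k&=\beta\mathbf M_{k-1}+(1-\beta)\mathbf G_k,\\
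\mathbf Y_k&=W\mathbf Y_{k-1}+\mathbf M_k-\mathbf M_{k-1}.
\end{aligned}\tag{2}
$$
The rows of $\mathbf G_k$ are the estimates
$$
\hat g_{k,i}=a_{k,i}u_{k,i},\qquad
a_{k,i}=\frac{f_i(x_{k,i}+\mu u_{k,i})-f_i(x_{k,i})}{\mu}+\xi_{k,i}.
$$
Here $u_{k,i}$ is uniform on $\{-1,1\}^d$, and $\xi_{k,i}$ is an evaluation error, possibly zero. The pairs $(u_{k,i},\xi_{k,i})$ are independent over $(k,i)$.

An observer knows $W$ and $\beta$ and listens to one agent $o$. It receives $\tilde y_0,\dots,\tilde y_T$ with
$$
\|\tilde y_k-y_{k,o}\|_\infty\le2^{-b}.
$$
The errors are arbitrary, and $b=\infty$ means exact observation. The observer knows neither the costs nor the random seeds.

**Assumption 1.** The graph is undirected and connected. The matrix $W$ is doubly stochastic, with $w_{ij}>0$ exactly when $i=j$ or $\{i,j\}$ is an edge. Moreover, $\|W-J\|_2\le\rho<1$.

**Assumption 2.** There is $\tau\in(0,1]$ such that
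$$
\mathbb P(a_{k,i}\in I\mid x_{k,i})\le |I|/\tau
$$
for all $k,i$ and all intervals $I$ of length at least $2^{-b}$.

*Remark 1.* Assumption 1 is the network assumption of [1]. Assumption 2 is additional. Some nondegeneracy is necessary, since a sign vector with zero coefficient leaves no trace. The assumption holds for arbitrary costs if $\xi_{k,i}$ is independent of $u_{k,i}$ and has density at most $1/\tau$. Only $\log(1/\tau)$ enters our bounds. Theorem 2 also covers noise-free evaluations without this assumption.

Let $D_i$ be the distance from $o$ to $i$. Define the response and the *signature* of agent $i$ by
$$
h_i(0)=\mathbb 1\{i=o\},\qquad h_i(\ell)=(W^\ell-W^{\ell-1})_{oi}\quad(\ell\ge1),\qquad
\kappa_i(\ell)=\frac{h_i(D_i+\ell)}{h_i(D_i)}.
$$
We have $h_i(\ell)=0$ for $\ell<D_i$, and $h_i(D_i)=(W^{D_i})_{oi}>0$. Two agents are *twins* if their signatures coincide. Put
$$
h_*=\min_ih_i(D_i),\qquad \tau_*=(1-\beta)h_*\tau .
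$$
Let $\Delta$ be the smallest of the number 1 and the quantities $\max_{1\le\ell\le N}|\kappa_i(\ell)-\kappa_j(\ell)|$ over non-twin pairs $i,j$.

We group the estimates by their arrival time at $o$. *Batch* $k$ has one member for each agent in $\mathcal V_k=\{i:D_i\le k\}$, with sign vector and amplitude
$$
v_{k,i}=u_{k-D_i,i},\qquad \alpha_{k,i}=h_i(D_i)\,\omega_{k-D_i}\,a_{k-D_i,i}.
$$
Here $\omega_0=1$ and $\omega_t=1-\beta$ for $t\ge1$. Write $n_k=|\mathcal V_k|$, so that $n_k=N$ for $k\ge N-1$. Let $U_k$ be the $d\times n_k$ matrix of these sign vectors and $\alpha_k$ the vector of amplitudes.

To *decode* batch $k$ means to list the pairs $(\alpha_{k,i},v_{k,i})$ of each twin class, up to order and the change $(\alpha,v)\mapsto(-\alpha,-v)$. Decoding *with error* $\varepsilon$ requires exact signs and amplitudes within $\varepsilon$. If $i$ has no twin, decoding gives $\hat g_{k-D_i,i}$ itself.

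Counting bits requires a numerical range. We normalize it to 1 and let $\mathcal A$ be the event that $|a_{k,i}|\le1$ for all $i$ and all $k\le T$.

### C. Algorithm Description

The decoder accepts only amplitudes whose signed sums have few accidental coincidences. For $w\in\{-1,0,1\}^n$, let $|w|$ be its number of nonzero entries, and give it weight $\nu(w)=2^{-|w|}$. Exactly $2^n\nu(w)$ pairs of sign vectors have difference $2w$, and the total weight is $2^n$.

For $\alpha\in\mathbb R^n$ and $\delta>0$, define the *slabs*
$$
S_\alpha(s)=\{w\in\{-1,0,1\}^n:|2\langle\alpha,w\rangle-s|\le\delta\},\qquad s\in\mathbb R.
$$
We call $\alpha$ *$\delta$-regular* if every nonempty slab has weight at most $0.01$ after one element of largest weight is removed.

The decoder uses the parameters
$$
\sigma=3\cdot2^{-b},\qquad \Lambda=\Big\lceil\frac{2b}{1-\rho}\Big\rceil,\qquad P=N(\Lambda+1),\qquad \delta=\frac{20P^2\sigma}{h_*\Delta}.\tag{3}
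$$

**Algorithm 1: Single-link decoder.** Set $\tilde y_{-1}=0$. For $k=0,\dots,T$:

1. Form $\tilde z_k=\tilde y_k-\beta\tilde y_{k-1}$. Let the columns of $B_k$ be the sign vectors found in the previous $\Lambda$ steps.
2. Find a $d\times n_k$ sign matrix $U'$, a $\delta$-regular $\alpha'\in[-1,1]^{n_k}$, and a vector $\theta'$ with $\|\theta'\|_\infty\le1$ such that
$$
\|\tilde z_k-U'\alpha'-B_k\theta'\|_\infty\le\sigma .
$$
Store $U'$ and record the coefficient of every column of $U'$ and $B_k$.
3. If $k\ge N$, consider each column found at step $k-N$, with recorded coefficients $\hat\theta(0),\dots,\hat\theta(N)$. Output it with amplitude $\hat\theta(0)$, and assign it to the twin class of any $j$ satisfying
$$
\max_{1\le\ell\le N}|\hat\theta(\ell)-\kappa_j(\ell)\hat\theta(0)|\le8\sigma/h_*.
$$

*1) Separation.* Step 2 estimates the coefficients of old sign vectors afresh. Only exact signs enter the next separation step, so numerical errors do not accumulate.

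*2) Attribution.* Step 3 identifies the owner of a sign vector from its echoes.

Step 2 is an exhaustive search. An efficient alternative is given in Theorem 3.

## III. Theoretical Analysis

We first express the observed stream in terms of conditionally independent batches (Lemma 1) and show that twins are exceptional (Lemma 2). Next, we prove that amplitudes are regular at about $N$ bits (Lemma 3) and that regular amplitudes are rigid (Lemma 4). These facts give uniqueness in one decoding step (Lemma 5). The three theorems then follow.

### A. Preliminaries and Auxiliary Variables

We use two published results.

**Fact 1** (Kahn, Komlós and Szemerédi [12, Corollary 4], extending Odlyzko [11]). There is an absolute constant $C_0$ with the following property. If $n\le d-C_0$, then with probability at least $1-C_0n^3(3/4)^d$, a family of $n$ independent uniform sign vectors in $\mathbb R^d$ is linearly independent, and its span contains no sign vectors other than its members and their negatives.

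**Fact 2** (Lenstra, Lenstra and Lovász [13]). Given a rational lattice of rank $m$, the LLL algorithm computes in polynomial time a basis with the following property. If the lattice contains $r$ independent vectors of length at most $R$, then the first $r$ basis vectors have length at most $2^{(m-1)/2}R$.

Put $z_k=y_{k,o}-\beta y_{k-1,o}$, with $y_{-1,o}=0$. Let $\mathcal F_k$ be the $\sigma$-field generated by the pairs $(u_{t,i},\xi_{t,i})$ with $t+D_i\le k$.

**Lemma 1.** Under Assumption 1, the following statements hold.

(a) The stream satisfies
$$
z_k=U_k\alpha_k+\sum_{t<k}\sum_{i\in\mathcal V_t}\kappa_i(k-t)\,\alpha_{t,i}v_{t,i}.\tag{4}
$$
Moreover, $|h_i(\ell)|\le1$ for all $\ell$, and $|h_i(\ell)|\le2\rho^{\ell-1}$ for $\ell\ge2$.

(b) Agents whose signatures agree at $\ell=1,\dots,N$ are twins. In particular, $\Delta>0$.

(c) Given $\mathcal F_{k-1}$, the pairs $(\alpha_{k,i},v_{k,i})$, $i\in\mathcal V_k$, are independent, and each $v_{k,i}$ is uniform. Under Assumption 2,
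$$
\mathbb P(\alpha_{k,i}\in I\mid\mathcal F_{k-1})\le|I|/\tau_*\qquad\text{whenever }|I|\ge2^{-b}.\tag{5}
$$

*Proof.* (a) Set $\mathbf Z_k=\mathbf Y_k-\beta\mathbf Y_{k-1}$, with all quantities at negative times equal to zero. By (2),
$$
\mathbf Z_k=W\mathbf Z_{k-1}+\omega_k\mathbf G_k-\omega_{k-1}\mathbf G_{k-1}.
$$
Hence $z_k=\sum_{t\le k}\sum_ih_i(k-t)\omega_t\hat g_{t,i}$. Regrouping by arrival time gives (4). The bounds hold because the entries of $W^\ell$ lie in $[0,1]$ and $W^\ell-J=(W-J)^\ell$ for $\ell\ge1$.

(b) For $\ell\ge1$, the difference $\kappa_i(\ell)-\kappa_j(\ell)$ has the form $e_o^\top W^{\ell-1}c$ for a fixed vector $c$. The Cayley–Hamilton theorem gives the claim.

(c) Neighbors satisfy $D_j\le D_i+1$. Induction on $t$ in (2) therefore shows that $x_{t,i}$ is $\mathcal F_{t+D_i-1}$-measurable, and that $m_{t,i}$ and $y_{t,i}$ are $\mathcal F_{t+D_i}$-measurable. Thus all query points of batch $k$ are determined by $\mathcal F_{k-1}$, while its random pairs are fresh. Finally, $\alpha_{k,i}$ is $a_{k-D_i,i}$ times a constant in $[(1-\beta)h_*,1]$, which gives (5). ∎

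Exchanging the contributions of two twins within a batch leaves (4) unchanged. This is why decoding is defined up to twins.

**Lemma 2.** On any connected graph, the numbers $\kappa_1(1),\dots,\kappa_N(1)$ are distinct for almost every symmetric $W$ satisfying Assumption 1.

*Proof.* Parametrize $W$ by its edge weights. The quantity
$$
\kappa_i(1)+1=(W^{D_i+1})_{oi}/(W^{D_i})_{oi}
$$
is a rational function of these weights. It suffices to show that the functions for $i\ne j$ are not identical.

Set all edge weights outside a breadth-first tree rooted at $o$ to zero. Let $\Pi_i$ be the vertex set of the tree path from $o$ to $i$. A walk of length $D_i+1$ from $o$ to $i$ follows this path and takes one loop. Hence $\kappa_i(1)+1=\sum_{r\in\Pi_i}w_{rr}$.

Let $\psi=\mathbb 1_{\Pi_i}-\mathbb 1_{\Pi_j}$. Since $w_{rr}=1-\sum_{r'\ne r}w_{rr'}$, the weight of a tree edge $\{r,r'\}$ has coefficient $-\psi(r)-\psi(r')$ in $\kappa_i(1)-\kappa_j(1)$. We have $\psi(o)=0$ and $\psi\not\equiv0$, so some such coefficient is nonzero. ∎

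### B. Single-Step Error Bounds

A union bound over pairs of slab elements establishes regularity only at about $2N$ bits. Counting larger tuples reduces this to about $N$.

**Lemma 3.** Let $n\le N$ and $p\in(0,1)$. Suppose $\alpha\in\mathbb R^n$ has independent coordinates with $\mathbb P(\alpha_i\in I)\le|I|/\tau_*$ whenever $|I|\ge\delta$. If
$$
\chi\triangleq\delta/\tau_*\le p\,2^{-N-C\sqrt{N\log N}},
$$
then $\alpha$ is $\delta$-regular with probability at least $1-p$.

*Proof.* Let $q=\lceil\sqrt{N/\log N}\rceil$. Call $w$ *heavy* if $|w|\le2q+8$, and *light* otherwise.

Two distinct elements of one slab satisfy $|\langle\alpha,w-w'\rangle|\le\delta$. For a fixed pair, this has probability at most $2\chi$. There are at most $(2n+1)^{2q+8}$ heavy vectors. Therefore the probability that some slab contains two of them is at most
$$
2(2n+1)^{4q+16}\chi.\tag{6}
$$

Suppose this does not occur, but some slab violates regularity. Its light elements then have total weight greater than $0.01$. An affine subspace of dimension at most $q$ projects injectively onto at most $q$ coordinates, so it contains at most $3^q$ points of $\{-1,0,1\}^n$. Its light elements thus weigh at most $3^q2^{-2q-8}<1/200$.

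We can therefore choose light elements $w_0,\dots,w_q$ of the slab successively, each outside the affine hull of its predecessors. At every stage the available weight is at least $1/200$. Consequently,
$$
Z\triangleq\sum_{w_0,\dots,w_q}\ \prod_{j=0}^q\nu(w_j)\ \mathbb 1\Big\{\max_j|\langle\alpha,w_j-w_0\rangle|\le\delta\Big\}\ \ge\ 200^{-(q+1)},
$$
where the sum runs over all affinely independent tuples in $\{-1,0,1\}^n$.

For a fixed such tuple, the matrix with rows $w_j-w_0$ has a nonsingular $q\times q$ submatrix. Its entries are integers of modulus at most 2, so the entries of its inverse have modulus at most $2^{q-1}(q-1)!$. Condition on the other coordinates of $\alpha$. The indicator then confines each of the remaining $q$ coordinates to a fixed interval of length $2^qq!\,\delta$. Hence
$$
\mathbb EZ\le2^{n(q+1)}(2^qq!\,\chi)^q.
$$
Markov's inequality gives
$$
\mathbb P\big(Z\ge200^{-(q+1)}\big)\le\big[(200\cdot2^n)^{1+1/q}\,2^qq!\,\chi\big]^q.\tag{7}
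$$
Both $N/q$ and $q\log N$ are $O(\sqrt{N\log N})$. The hypothesis therefore makes each of (6) and (7) at most $p/2$. ∎

The next lemma shows that a regular vector is determined by most of its signed sums, even after an unknown shift. The reason is that its doubled coordinates are the only frequent nonzero differences of those sums.

**Lemma 4.** Let $\alpha,\alpha'\in\mathbb R^n$ be $\delta$-regular, with $\delta\ge(n+1)\varepsilon$, and let $s\in\mathbb R$. Suppose at least 99% of all sign vectors $u$ admit a sign vector $v(u)$ with
$$
|\langle\alpha,u\rangle+s-\langle\alpha',v(u)\rangle|\le\varepsilon.\tag{8}
$$
Then $|s|\le(n+1)\varepsilon$, and $\|\alpha-\alpha'\|_\infty\le\varepsilon$ after a signed permutation of $\alpha'$.

*Proof.* No slab of $\alpha$ contains two elements of weight at least $1/2$. Considering the slabs centered at $\alpha_i$ and at $\alpha_i\pm\alpha_j$ gives
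$$
|\alpha_i|>\delta,\qquad|\alpha_i\pm\alpha_j|>\delta\quad(i\ne j).\tag{9}
$$
The slab $S_\alpha(0)$ contains $0$. Hence at most 1% of all $u$ have a partner $u'\ne u$ with $|\langle\alpha,u-u'\rangle|\le\delta$. Remove these vectors from those satisfying (8). The remaining set $\mathcal U$ contains at least 98% of the cube, and $u\mapsto v(u)$ is injective on it because $2\varepsilon\le\delta$.

Fix $i$. Of the $2^{n-1}$ disjoint pairs with $u-u'=2e_i$, at least $0.48\cdot2^n$ have both members in $\mathcal U$. Their images are distinct pairs satisfying
$$
|\langle\alpha',v(u)-v(u')\rangle-2\alpha_i|\le2\varepsilon.
$$
Thus the set $\{w:|\langle\alpha',w\rangle-\alpha_i|\le\varepsilon\}$ has weight at least $0.48$. It lies in one slab of $\alpha'$, so it contains an element of weight at least $0.47$. That element is $0$ or some $\pm e_j$, and (9) excludes $0$. Therefore $|\alpha_i\mp\alpha'_j|\le\varepsilon$.

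By (9), different indices $i$ give different indices $j$. This defines the signed permutation.

After applying it, (8) gives $|\langle\alpha,v(u)-u\rangle-s|\le(n+1)\varepsilon$ for at least 99% of all $u$. The set $\{w:|2\langle\alpha,w\rangle-s|\le(n+1)\varepsilon\}$ therefore has weight at least $0.99$. By regularity it contains an element of weight at least $0.98$, which must be $0$. Hence $|s|\le(n+1)\varepsilon$. ∎

We now pass from all $2^n$ sign patterns to the $d$ patterns actually observed. Call a matrix $B$ with $d$ rows *spread* if, for every $\theta$, more than $d/4$ entries of $B\theta$ have modulus at least $\|\theta\|_\infty/2$. Deleting columns preserves this property.

**Lemma 5.** (a) A uniform sign matrix with $d$ rows and at most $P$ columns is spread with probability at least $1-(2P+1)^Pe^{-d/8}$.

(b) Let $B$ be a fixed spread $d\times m$ sign matrix, and let $U$ be a uniform $d\times n$ sign matrix, where $m+n\le P$. Let $\sigma\le1$ and $\delta\ge20P^2\sigma$. With probability at least $1-(9P/\sigma)^{2P}\,0.99^{d/4}$, the following holds for all $\delta$-regular $\alpha,\alpha'\in[-1,1]^n$, all $\vartheta\in[-2,2]^m$ and all sign matrices $U'$. If
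$$
\|U\alpha+B\vartheta-U'\alpha'\|_\infty\le2\sigma,\tag{10}
$$
then $\|(U-U')\alpha\|_\infty\le\delta$ after a signed permutation of the columns of $U'$.

*Proof.* (a) Normalize $\|\theta\|_\infty=1$ and round $\theta$ to the grid of mesh $1/P$. The rounded vector still has maximum norm 1, and each entry of $B\theta$ changes by at most $1/2$.

For a fixed rounded vector, each entry of the product has modulus at least 1 with probability at least $1/2$. Indeed, flipping the sign at a largest coordinate changes that entry by 2. Hoeffding's inequality and a union bound over at most $(2P+1)^P$ grid points prove the claim.

(b) Partition the range of $(\alpha,\alpha',\vartheta)$ into cubes of side $\sigma/(2P)$. From every cube containing an admissible triple, select one such triple. At most $(9P/\sigma)^{2P}$ triples are selected.

Fix a selected triple $(\bar\alpha,\bar\alpha',\bar\vartheta)$, and put $s_l=(B\bar\vartheta)_l$. Say that $u$ is *matched in row* $l$ if some sign vector $v$ satisfies
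$$
|\langle\bar\alpha,u\rangle+s_l-\langle\bar\alpha',v\rangle|\le3\sigma.
$$
Call row $l$ *poor* if fewer than 99% of all $u$ are matched in it. If at least $d/4$ rows are poor, all rows of $U$ are matched with probability at most $0.99^{d/4}$. Exclude this event for every selected triple.

Now suppose (10) holds, and pass to the selected triple of the same cube. Each entry changes by at most $\sigma$, so all rows of $U$ are matched. Hence fewer than $d/4$ rows are poor.

Lemma 4 with $\varepsilon=3\sigma$ gives $\|\bar\alpha-\bar\alpha'\|_\infty\le3\sigma$ after a signed permutation. It also gives $|s_l|\le3(n+1)\sigma$ in every row that is not poor. Since $B$ is spread, $\|\bar\vartheta\|_\infty\le6(n+1)\sigma$.

Apply the same signed permutation to $\alpha'$ and to the columns of $U'$. Then $\|\alpha-\alpha'\|_\infty\le4\sigma$ and $\|B\vartheta\|_\infty\le13P^2\sigma$. Substitution in (10) yields
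$$
\|(U-U')\alpha\|_\infty\le(2+13P^2+4P)\sigma\le\delta.\qquad∎
$$

*Remark 2.* Part (b) holds for all amplitudes simultaneously. It therefore applies although the finite differences depend on the sign vectors.

### C. Global Recovery Thresholds

**Theorem 1 (precision).** Let Assumptions 1 and 2 hold, and let $p\in(0,1)$.

(a) Suppose that
$$
b\ge N+C\sqrt{N\log N}+3\log\frac{d(T+1)}{p\,\tau_*\Delta},\qquad d\ge\frac{CNb^2}{1-\rho}.\tag{11}
$$
Outside an event of probability at most $p$, Algorithm 1 decodes batches $0,\dots,T-N$ with error $12\cdot2^{-b}$ whenever $\mathcal A$ occurs.

(b) Suppose $\tilde y_k$ is $y_{k,o}$ rounded to multiples of $2^{-b}$, and that
$$
T\ge2N^2,\qquad d\ge N\log(2N),\qquad b\le N-\log T-6.
$$
For any decoder, the probability that $\mathcal A$ occurs and the signs of these batches are decoded is at most $2^{-d(T+1)}$.

*Proof.* (a) Conditions (11) imply
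$$
\Lambda\ge N,\qquad Pb\le4d/C,\qquad \max\{P,\,2N/(1-\rho)\}\le d\le2^b.
$$
On $\mathcal A$, Lemma 1(a) bounds the contribution to (4) of batches more than $\Lambda$ steps old by $2N\rho^\Lambda/(1-\rho)\le2^{-b}$. Also, $\|\tilde z_k-z_k\|_\infty\le2\cdot2^{-b}$. If $B_k^\circ$ contains the true sign vectors of the previous $\Lambda$ batches, it follows that
$$
\|\tilde z_k-U_k\alpha_k-B_k^\circ\theta_k\|_\infty\le\sigma.\tag{12}
$$
The entries of $\theta_k$ are $\kappa_i(k-t)\alpha_{t,i}$. All entries of $\alpha_k$ and $\theta_k$ lie in $[-1,1]$.

For every $k\le T$, we require four events:

1. The matrix $[U_k,B_k^\circ]$ is spread.
2. If $B_k^\circ$ is spread, the conclusion of Lemma 5(b) holds for $(U_k,B_k^\circ)$.
3. The vector $\alpha_k$ is $\delta$-regular.
4. Every row $u$ of $U_k$ satisfies $|\langle\alpha_k,u-v\rangle|>\delta$ for all sign vectors $v\ne u$.

Apply Lemma 5, conditionally on $\mathcal F_{k-1}$ for the second event. Both prefactors in that lemma are at most $2^{8Pb}\le2^{32d/C}$. Hence each of the first two events fails with probability at most $e^{-d/800}$. Summed over $k$, these probabilities total at most $p/2$.

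Since $h_*\ge\tau_*$, equations (3) and (11) give
$$
\frac\delta{\tau_*}\le\frac{60d^2\,2^{-b}}{\tau_*^2\Delta}\le\frac{60p}{d(T+1)}\,2^{-N-C\sqrt{N\log N}}.
$$
By Lemmas 1(c) and 3, the third event fails with probability at most $p/(4(T+1))$, once $C$ is large enough.

For the fourth event, condition on $\mathcal F_{k-1}$ and on one row of $U_k$. This conditions each independent pair on an event of probability $1/2$. The amplitudes therefore remain independent, and (5) weakens by a factor of at most 2. A union bound over rows and over $v$ gives failure probability at most $2d\,2^N\delta/\tau_*\le p/(4(T+1))$.

Assume that all four events hold for every $k$ and that $\mathcal A$ occurs. We argue by induction on $k$. If the earlier signs are correct, then $B_k=B_k^\circ$ up to a signed permutation of columns. By (12) and the third event, step 2 has a solution.

Any solution satisfies (10) with $\vartheta=\theta_k-\theta'$. The second event gives $\|(U_k-U')\alpha_k\|_\infty\le\delta$ after a signed permutation. The fourth then gives $U'=U_k$. By the first event, every recorded coefficient is within $4\sigma=12\cdot2^{-b}$ of its true value. This completes the induction.

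Since $|\kappa_i(\ell)|\le1/h_*$, the true owner $i$ of a column passes the test in step 3. If $j$ also passes, the column's true amplitude $\alpha$ satisfies
$$
|\kappa_i(\ell)-\kappa_j(\ell)|\,|\alpha|\le16\sigma/h_*<\Delta\delta\qquad(1\le\ell\le N).
$$
By (9), $|\alpha|>\delta$. Hence $i$ and $j$ are twins.

(b) We may fix the decoder's internal randomness. On $\mathcal A$, recursion (2) gives $\|m_{k,i}\|_\infty\le1$ and $\|y_{k,i}\|_\infty\le2k+1$. There are thus at most $((4T+3)2^b)^{d(T+1)}$ possible streams.

At least $T-2N+2$ of the requested batches have $N$ members. Their sign matrices are independent and uniform. Any one output is correct for at most $2^NN!\le(2N)^N$ matrices per batch. The logarithm of the probability in question is therefore at most
$$
d(T+1)\big(b+\log(4T+3)\big)-N\big(d-\log(2N)\big)(T-2N+2).
$$
The first term is at most $d(T+1)(N-3)$. The subtracted term is at least $d(T+1)N(1-1/N)^2\ge d(T+1)(N-2)$. ∎

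*Remark 3.* Suppose $\mathcal A$ has probability tending to 1, and that $d$, $T$, $1/\tau_*$ and $1/\Delta$ are polynomial in $N$. If $d$ and $T$ are as large as the theorem requires, the least sufficient precision $b^*$ satisfies
$$
N-O(\log N)\le b^*\le N+O(\sqrt{N\log N}).
$$
If these parameters are $2^{o(N)}$, we still have $b^*=(1+o(1))N$.

Part (a) also covers rounding inside the network. Errors of size $2^{-b}$ in the updates of $m$ and $y$ move $y_{k,o}$ from its exact response to the actual estimates by at most $3(T+1)2^{-b}/(1-\beta)$. This costs only logarithmically many bits.

With exact observations, the dimension requirement is much smaller.

**Theorem 2 (dimension).** Let Assumption 1 hold and let $b=\infty$.

(a) Under Assumption 2, if $d\ge N+C$, then batches $0,\dots,T-N$ can be decoded exactly with probability at least $1-C(T+1)N^4(3/4)^d$.

(b) The same conclusion holds without Assumption 2 when $\xi=0$ and the costs are $f_i+\langle c_i,\cdot\rangle$ with $f_i$ real analytic, for almost every $(c_1,\dots,c_N,\eta)$.

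(c) Under Assumption 2, if $d<N$ and $T\ge2N^2$, then every decoder succeeds with probability zero.

*Proof.* (a) By Lemma 1(c), the amplitudes have a joint density. Almost surely, the amplitudes of any $N+1$ consecutive batches are linearly independent over the countable field $\mathbb K$ generated by the entries of $W$.

With the stated probability, two further properties hold for every $k\le T$. First, $U_k$ satisfies Fact 1. Second, none of its columns equals, up to sign, a column of the previous $N$ batches. The second property fails with probability at most $2N^32^{-d}$ for each $k$.

The decoder outputs any family of sign matrices $U'_k$ and amplitudes $\alpha'_k$ that reproduces (4) for all $k\le T$. We prove by induction on $k$ that:

- its batch $k$ is the true batch with the owners permuted, say by $\varphi_k$;
- $\kappa_{\varphi_t(i)}(k-t)=\kappa_i(k-t)$ for all $t\le k$ and $i\in\mathcal V_t$.

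Assume both claims before time $k$. Subtracting the two representations of $z_k$ gives
$$
U'_k\alpha'_k=U_k\alpha_k+\sum_{t<k}\sum_{i\in\mathcal V_t}\lambda_{t,i}\alpha_{t,i}v_{t,i},\qquad
\lambda_{t,i}=\kappa_i(k-t)-\kappa_{\varphi_t(i)}(k-t)\in\mathbb K.
$$
By Lemma 1(b), $\lambda_{t,i}=0$ for $t<k-N$.

Take the inner product with any rational vector orthogonal to the columns of $U'_k$. The result is a $\mathbb K$-linear relation among $N+1$ consecutive batches, so all its coefficients vanish. Thus the column space of $U'_k$ contains every column of $U_k$ and every $v_{t,i}$ with $\lambda_{t,i}\ne0$.

Both matrices have $n_k$ columns, so their column spaces coincide. By Fact 1, their columns agree up to a signed permutation. No sign vector of the previous $N$ batches lies in this space, so all $\lambda_{t,i}$ vanish. The amplitudes then agree as well, which completes the induction. For $t\le T-N$, Lemma 1(b) shows that $\varphi_t$ preserves twin classes.

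(b) Only the independence over $\mathbb K$ needs a new proof. By Fact 1, any $N+1$ consecutive sign vectors of one agent are linearly independent, outside an event within the stated probability bound. Fix such a realization of the signs.

The finite differences are analytic functions of $(c_1,\dots,c_N,\eta)$. At $\eta=0$ the iterates do not depend on the $c_i$, so $a_{t,i}$ equals $\langle c_i,u_{t,i}\rangle$ plus a constant. Hence no nontrivial linear combination of the amplitudes in $N+1$ consecutive batches vanishes identically. Each such combination therefore vanishes only on a null set. There are countably many combinations over $\mathbb K$ and finitely many sign realizations.

(c) The requested batches contain at least $N(T-2N+2)>d(T+1)$ amplitudes. For fixed signs, the linear map (4) therefore has a nonzero kernel vector supported on these amplitudes.

Along any line in that direction, the decoder's output is constant and is correct at only finitely many points. By Fubini's theorem, the amplitudes on which it succeeds form a null set. A finite union over the signs is still null, and the amplitudes have a joint density. ∎

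The final theorem uses two consecutive messages. Its lattice step adapts [5], and its separation step uses the shift-invariance idea of ESPRIT [14].

**Theorem 3 (polynomial time).** Let Assumptions 1 and 2 hold. Suppose $\beta$ and the entries of $W$ are multiples of $1/Q$ for an integer $Q$, and that the numbers $\kappa_i(1)$ are distinct. If
$$
d\ge2N+\log\frac{2T}p,\qquad b\ge C\Big(Nd+N(N^2+T)\log(NQ)+\log\frac1{p\tau}\Big),
$$
then an algorithm polynomial in its input length decodes batches $0,\dots,T-1$, including all owners, with error $2^{-b/2}$ and probability at least $1-p$.

*Proof.* A subspace of dimension $j$ contains at most $2^j$ sign vectors. Hence all matrices $[U_k,U_{k+1}]$, $k<T$, have full column rank, except with probability $T2^{2N-d}\le p/2$.

Subtract the contributions of batches before $k$ from $z_k$ and $z_{k+1}$, and stack the results. By (4), this gives
$$
r=H\gamma,\qquad H=\begin{pmatrix}U_k&0\\U_kK&U_{k+1}\end{pmatrix},\qquad\gamma=\begin{pmatrix}\alpha_k\\\alpha_{k+1}\end{pmatrix},
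$$
where $K=\operatorname{diag}(\kappa_i(1))_{i\in\mathcal V_k}$. The matrix $H$ has rank $n=n_k+n_{k+1}\le2N$. Suppose for now that the decoder has a rational $\tilde r$ with $\|\tilde r-r\|_\infty\le\varepsilon_0=2^{-\lceil b/2\rceil}$.

We first recover the column space of $H$. Each $\kappa_i(1)$ is a ratio of integers of modulus at most $Q^N$. We can thus write $H=H_0E^{-1}$, where $E$ is a deterministic positive diagonal matrix and both factors $H_0$ and $E$ have integer entries of modulus at most $Q^N$. By Cramer's rule, $\ker H^\top$ has a basis of integer vectors with $\ell_1$-norm at most $R_0=(2N+1)!\,Q^{2N^2}$.

Apply Fact 2 to the lattice
$$
\{(w,\langle w,\tilde r\rangle/\varepsilon_0):w\in\mathbb Z^{2d}\}.
$$
The kernel basis gives $2d-n$ independent lattice vectors of length at most $2R_0$. Thus the first $2d-n$ reduced vectors have length at most $R=2^{d+1}R_0$. For each of them, the integer vector $j=H_0^\top w$ satisfies
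$$
\|j\|_\infty\le R_1\triangleq2dRQ^N,\qquad|\langle E^{-1}j,\gamma\rangle|=|\langle w,r\rangle|\le3dR\varepsilon_0.
$$

For a fixed $j\ne0$, the last inequality has probability at most $3R_1\varepsilon_0/\tau_*$. To see this, apply (5) to a nonzero entry of $j$, taken from the later batch if possible. A union bound over $j$ and $k$ gives
$$
T(3R_1)^{2N+1}\varepsilon_0/\tau_*\le p/2,
$$
because $\tau_*\ge\tau Q^{-N}$ and $\log R_1=O(d+N^2\log(NQ))$. Outside this event, the reduced vectors yield a basis of $\ker H^\top$. The column space of $H$ is then known exactly.

Next, for each $i\in\mathcal V_k$, compute all $v$ such that the stacked vector $(v,\kappa_i(1)v)$ lies in this column space. Such a vector has $v=U_kc$, where
$$
U_k\big(K-\kappa_i(1)I\big)c+U_{k+1}c'=0
$$
for some $c'$. Full column rank and distinctness of the signatures force $c$ to be a multiple of $e_i$. The solution space is therefore exactly $\mathbb Rv_{k,i}$. This gives the sign vector together with its owner.

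The amplitudes follow by inverting a nonsingular $n_k\times n_k$ submatrix of $U_k$. The inverse has maximum row sum at most $N!$.

It remains to verify the accuracy of $\tilde r$. Let $\epsilon_k$ be its error at step $k$. Since $|\kappa_i(\ell)|\le Q^N$,
$$
\epsilon_k\le2^{1-b}+NQ^NN!\sum_{t<k}\epsilon_t,\qquad\text{so}\qquad \epsilon_k\le2^{1-b}(2NQ)^{Nk}.
$$
The condition on $b$ gives $N!\,\epsilon_k\le\varepsilon_0$ for every $k<T$. This closes the induction and bounds the amplitude error. Each step consists of one LLL reduction and rational linear algebra on numbers of polynomial length. ∎

*Remark 4.* If there are no twins and $\mathbf X_0$ and $\eta$ are public, the observer can replay (2). Decoding through batch $k$ gives $x_{t,i}$, $m_{t,i}$ and $y_{t,i}$ whenever $t+D_i\le k$. After a delay, one link thus reveals the messages on all links.

*Remark 5.* Gaussian perturbations behave differently. Take affine costs, $\xi=0$, and $u_{k,i}\sim\mathcal N(0,I_d)$. Give the observer all costs and all $a_{k,i}$.

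The unrevealed components of the directions form a standard Gaussian vector of dimension at least $(T+1)N(d-1)$. The exact stream supplies at most $(T+1)d$ linear measurements of it. Every estimator therefore satisfies
$$
\frac1{(T+1)Nd}\sum_{k\le T}\sum_i\mathbb E\|\tilde u_{k,i}-u_{k,i}\|^2\ge1-\frac1N-\frac1d,
$$
while the zero estimator attains 1. This rules out inversion, but it is not a privacy guarantee for the costs.

## IV. Examples

The following evaluations are analytic. No simulations are reported.

*1) Complete graph.* For $W=J$, we have $\rho=0$, $h_*=1/N$ and $\Delta=1-1/N$. The agents other than $o$ are twins and enter the stream only through their sum, as under ideal secure aggregation. Nevertheless, their $N-1$ individual estimates are recovered as an unordered list. With the remaining parameters polynomial in $N$, this takes $d=O(N^3)$ coordinates and $(1+o(1))N$ bits.

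*2) Networks of small diameter.* Suppose the graph has diameter $D$, the weights are multiples of $1/Q$, and the $\kappa_i(1)$ are distinct. Then $h_*\ge Q^{-D}$. Each $Q\kappa_i(1)$ is a fraction with denominator at most $Q^D$, so $\Delta\ge Q^{-2D-1}$. If $D\log Q=o(N)$, the network contributes only $o(N)$ bits to (11), and every estimate is attributed to its owner.

*3) Path.* Take Metropolis weights, $N\ge3$, and let $o$ be an endpoint. Then $\kappa_i(1)+1$ is the sum of the self-weights between $o$ and $i$, which increases strictly along the path. Theorems 2 and 3 recover every agent, including the opposite endpoint. Here $h_*=3^{-(N-1)}$, so Theorem 1 determines the precision only up to a constant factor.

## V. Conclusion

Rademacher perturbations make ZO-MGT invertible from one tracking variable, up to exchanges between twins. The dimension threshold is $N+O(1)$. On subexponentially conditioned networks of sufficiently large dimension, the precision threshold is $(1+o(1))N$ bits. Both match the corresponding counting bounds to first order, so mixing hides little beyond what the size of the message forces it to hide.

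Two questions remain open. The thresholds are proved separately, and we do not determine the trade-off when $d$ and $b$ are both proportional to $N$. Also, the decoder at the optimal precision uses exhaustive search, while the polynomial-time decoder needs more bits.
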